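# Robust Portfolio Control with Convex Transaction Costs and General Factor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who trades on predictive factors can guard against errors in their dynamics by optimizing against an adversary who pays a relative entropy penalty to change the model. For Gaussian factors and quadratic costs, Glasserman and Xu (2013) verified the optimality of infinite-horizon controls, assuming that the Bellman equation has a quadratic solution whose controls are stable. We remove this assumption and extend the result to nonlinear problems. We allow any Markov factor process under which returns have all conditional exponential moments, a strongly convex risk penalty, convex position constraints, and convex transaction costs of at most quadratic growth. The robust value is finite in every state exactly when the adversary can always, at a finite penalty, hold a frictionless investor to a finite value. In that case there is a unique saddlepoint among all history-dependent policies and all such models, and value iteration converges. A further condition gives geometric convergence. In the Gaussian–quadratic model, the hypotheses of Glasserman and Xu hold at every level of robustness, and their matrix iteration converges at a geometric rate that is bounded uniformly in the robustness parameter and the discount factor.

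*Subject classifications:* portfolio optimization; model uncertainty; transaction costs; dynamic programming.

## 1. Introduction

A trading rule designed for a long horizon depends heavily on how its signals are assumed to evolve. When trading is costly, the investor builds positions today on the strength of returns forecast for later dates, and an error in the dynamics can leave her with the costs and without the returns. Robust control addresses this risk by letting an adversary alter the probability law of the data, at a price proportional to relative entropy (Petersen et al. 2000, Hansen and Sargent 2007).

Glasserman and Xu (2013) applied this idea to the model of Gârleanu and Pedersen (2013), which has linear Gaussian factors and quadratic costs. Their infinite-horizon result, Theorem 2, is a verification theorem. It assumes a quadratic solution of the Bellman equation that satisfies two saddlepoint conditions and whose controls have a stability property. It concludes that each player's control is the best stable Markov response to the other's. They do not prove that such a solution exists. In their §5.4 they report that value iteration always converged in experiments, but that they found no simple conditions ensuring the stability their convergence argument needs. The reward is not jointly concave in holdings and factors, so the argument of Hansen and Sargent (1995) does not apply.

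Here we prove existence, stability, and convergence, and we do so for a much larger class of problems. The factors may follow any Markov process, provided that returns have all conditional exponential moments. The risk penalty is strongly convex, positions lie in a closed convex set containing zero, and transaction costs are convex with at most quadratic growth. This includes proportional costs, square-root instantaneous price impact, and long-only portfolios.

Call a model *admissible* if it has finite discounted entropy and offers a finite value to an investor who pays no transaction costs. Theorem 1 shows that the robust value is finite everywhere if and only if an admissible model exists from every state. It then gives a unique saddlepoint over all policies and all admissible models. Theorem 2 gives geometric convergence under one additional condition.

For linear mean-reverting factors, Theorem 1 needs no moment condition on the factor shocks, and Theorem 2 applies if those shocks are sub-Gaussian. With unconstrained positions, a quadratic risk penalty, and sub-Gaussian return noise, both theorems also cover Gaussian or Student $t$ factor shocks with an arbitrary, even explosive, transition matrix. Corollary 1 settles the convergence question of Glasserman and Xu and shows that the hypotheses of their Theorem 2 always hold.

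The proofs rest on one observation. Suppose the adversary commits to the candidate worst-case model. The investor could then hold a small fixed fraction of the frictionless portfolio. Her gain is of first order in that fraction, whereas her costs are, up to a constant, of second order. This deviation cannot beat the robust value, so the frictionless value of the worst-case model is at most a multiple of the robust value, plus terms for trading costs. Stability follows from this bound.

Several lines of work are related. Zhang et al. (2017) obtain closed-form rules in the Gârleanu–Pedersen model by robust optimization, and Neufeld and Šikić (2018) study robust utility maximization with frictions over a finite horizon. In linear-quadratic settings, Bergault et al. (2022) use bounds on the value function to solve an indefinite Riccati equation over a finite horizon, and Sun and Yong (2024) study the long-run behavior of zero-sum differential games.

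Among general results for unbounded rewards, Jaśkiewicz and Nowak (2011) obtain an optimality equation and an optimal control for discounted max–min problems under growth conditions. Bäuerle and Jaśkiewicz (2018), Ma et al. (2022), and Peng et al. (2026) treat risk-sensitive or more abstract recursions by contraction arguments. We assume no contraction property, and in our setting the frictionless reward may have infinite mean under the nominal law. Marinacci and Montrucchio (2010), Christensen (2022), and Montrucchio and Stanca (2026) study uniqueness of recursive utility for a given reward stream. Christensen bounds the recursion by its linearization under the worst-case law and controls that law through a thin-tail condition. We use a similar linearization, but we control the worst-case law through the trading argument above.

Section 2 sets out the problem. Section 3 derives finite-horizon estimates, and §4 compares the problem with its frictionless version. Section 5 contains the main theorems, §6 applies them to linear factor models, and §7 concludes. The longer proofs are in the appendix.

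## 2. Problem Formulation

### 2.1. Dynamics and Objective

There are $d$ assets. The factor $f_t$ takes values in a Borel subset $F$ of a Polish space, and $r_{t+1}\in\mathbb R^d$ is the vector of excess price changes from $t$ to $t+1$. Under the nominal model, the conditional law of $(r_{t+1},f_{t+1})$ given the past is $p_{f_t}$, where $p$ is a Borel kernel. We write $(r,f')$ for a generic draw. The leading example is

$$r_{t+1}=Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1},\tag{1}$$

with i.i.d. pairs $(u_t,v_t)$.

At time $t$ the investor moves from holdings $x_{t-1}$ to $x_t\in X$. She earns $x_t^\top r_{t+1}$, less a risk penalty $g(x_t,f_t)$ and a transaction cost $c(x_t-x_{t-1},f_t)$. The discount factor is $\beta\in(0,1)$. The functions $g,c:\mathbb R^d\times F\to[0,\infty)$ are Borel, and the following assumptions hold throughout.

**(A1)** $\int e^{a|r|}\,dp_f<\infty$ for every $a>0$ and $f\in F$.

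**(A2)** The set $X$ is closed and convex and contains $0$. Also, $g(0,f)=0$, and for some $\nu>0$ the function $g(y,f)-\frac\nu2|y|^2$ is convex in $y$ for every $f$.

**(A3)** The function $c(\cdot,f)$ is convex, $c(0,f)=0$, and $c(z,f)\le\kappa+\frac\lambda2|z|^2$ for constants $\kappa,\lambda\ge0$.

We set

$$\delta=\frac{\nu}{2\nu+4\lambda},\qquad \bar\kappa=\frac{\kappa}{1-\beta},$$

so that $\delta\le\frac12$ and $\lambda\delta\le\nu/4$. The letter $K$ denotes a finite constant that may change from line to line. It never depends on the state, the horizon, or the adversary's choice.

### 2.2. Robust Formulation

Fix an initial state $(x_{-1},f_0)\in\mathbb R^d\times F$. A *policy* $\mathbf x=(x_t)_{t\ge0}$ makes each $x_t\in X$ a Borel function of the history $(r_1,f_1,\dots,r_t,f_t)$. A *model* $Q$ is the law determined by Borel kernels $q_t$ for $(r_{t+1},f_{t+1})$ given the same history. Holdings are functions of the history, so an adversary's reaction to a given policy is itself a model.

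Let $H(q\,|\,p)$ denote relative entropy, and put $H_t=H(q_t\,|\,p_{f_t})$. We use the standard inequality

$$E_qY\le H(q\,|\,p)+\log E_pe^Y,\qquad Y\ge0;\tag{2}$$

see Dupuis and Ellis (1997, §1.4). By (2) and (A1), the mean $\bar r(q)=E_qr$ exists whenever $H(q\,|\,p_f)<\infty$. For such $q$ and a robustness parameter $\theta\in(0,\infty)$, the one-period payoff from moving from $x$ to $y$ is

$$\ell(x,y,f,q)=y^\top\bar r(q)-g(y,f)-c(y-x,f)+\beta\theta H(q\,|\,p_f).\tag{3}$$

The best payoff in the absence of transaction costs is

$$e(f,q)=\max_{y\in X}\{y^\top\bar r(q)-g(y,f)\}+\beta\theta H(q\,|\,p_f)\ \ge0.\tag{4}$$

We set $e(f,q)=\infty$ if the entropy is infinite.

Let $z(f,q)$ be the maximizer in (4). Strong concavity gives $\ell\le e-\frac\nu2|y-z|^2$ for $y\in X$, and comparing $z$ with $0$ gives $\frac\nu2|z|^2\le e$. Hence

$$\ell\le e\qquad\text{and}\qquad\tfrac\nu4|y|^2\le 2e-\ell .\tag{5}$$

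Write $e_t=e(f_t,q_t)$ and $\mathcal E_n(Q)=\sum_{t<n}\beta^tE_Qe_t$.

**Definition 1.** A model $Q$ is *admissible* if $\mathcal E_\infty(Q)<\infty$.

With $\ell_t=\ell(x_{t-1},x_t,f_t,q_t)$, the investor maximizes and the adversary minimizes

$$J(\mathbf x,Q)=E_Q\sum_{t=0}^\infty\beta^t\ell_t .\tag{6}$$

For admissible $Q$, (5) shows that $J(\mathbf x,Q)$ is well defined in $[-\infty,\infty)$ for every policy. We therefore place no stability restriction on the investor. In the setting of Glasserman and Xu, (6) is their penalized objective, and Definition 1 reduces to their requirement of finite discounted entropy (Corollary 1).

## 3. Finite-Horizon Robust Problem

### 3.1. Robust Bellman Operator

Let $Z(r,f')$ be real valued and Borel, with $Z\ge-a(1+|r|)$ for some $a$. Define

$$R_f[Z]=-\theta\log\int e^{-Z/\theta}\,dp_f,\qquad \frac{dq^Z}{dp_f}=e^{-(Z-R_f[Z])/\theta}.$$

The functional $R_f$ is finite by (A1). It is monotone, commutes with adding constants, and is concave by Hölder's inequality. By dominated convergence, it is continuous along increasing sequences.

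Because $|Z|e^{-Z/\theta}$ is bounded by an exponential of $|r|$, both $E_{q^Z}|Z|$ and $H(q^Z\,|\,p_f)$ are finite. For any $q$ with $H(q\,|\,p_f)<\infty$, integrating $\log(dq/dq^Z)$ gives the usual variational identity

$$E_qZ+\theta H(q\,|\,p_f)=R_f[Z]+\theta H(q\,|\,q^Z),\tag{7}$$

in which both sides may be $+\infty$.

Let $\mathcal W$ be the class of Borel functions $W:\mathbb R^d\times F\to\mathbb R$ that are concave in $x$ and satisfy $W(x,f)\ge-K(1+|x|^2)$ for some $K$. It contains the liquidation value $L(x,f)=-c(-x,f)$. Define

$$\mathcal TW(x,f)=\sup_{y\in X}\big\{-g(y,f)-c(y-x,f)+\beta R_f[Z_y]\big\},\qquad Z_y=\frac{y^\top r}\beta+W(y,f').\tag{8}$$

The operator $\mathcal T$ is monotone, and $\mathcal T(W+a)=\mathcal TW+\beta a$ for constants $a$.

**Lemma 1.** *The operator $\mathcal T$ maps $\mathcal W$ into itself. The supremum in (8) has a unique maximizer $y^*$, which is Borel in $(x,f)$. Put $q^*=q^{Z_{y^*}}$. For every $q$ with $H(q\,|\,p_f)<\infty$,*

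$$\mathcal TW(x,f)+\beta\theta H(q\,|\,q^*)=\ell(x,y^*,f,q)+\beta E_qW(y^*,f'),\tag{9}$$

$$\mathcal TW(x,f)\le\sup_{y\in X}\{\ell(x,y,f,q)+\beta E_qW(y,f')\}.\tag{10}$$

*Moreover,*

$$\mathcal TW\ge L+\beta\inf_fW(0,f).\tag{11}$$

We call $(y^*,q^*)$ the *controls of $W$ at $(x,f)$*.

### 3.2. A Saddlepoint Inequality

We need to evaluate deviations by the investor while the adversary continues to act as though she had not deviated. For $W\in\mathcal W$, define the tangent extension

$$\widehat W(\tilde x\,|\,x,f)=W(x,f)+\lim_{s\downarrow0}\frac{W(x+s(\tilde x-x),f)-W(x,f)}s .$$

By concavity, the quotient increases to a finite limit as $s\downarrow0$. Thus $\widehat W$ is Borel and $\widehat W(\tilde x\,|\,x,f)\ge W(\tilde x,f)$, with equality at $\tilde x=x$. No differentiability is required.

**Lemma 2.** *Let $W\in\mathcal W$ have controls $(y^*,q^*)$ at $(x,f)$, and let $U=\mathcal TW$. For all $\tilde x\in\mathbb R^d$ and $y\in X$,*

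$$\widehat U(\tilde x\,|\,x,f)\ge\ell(\tilde x,y,f,q^*)+\tfrac\nu2|y-y^*|^2+\beta E_{q^*}\widehat W(y\,|\,y^*,f').\tag{12}$$

This is a robust counterpart of the value-loss inequalities of turnpike theory (McKenzie 1976). The law $q^*$ does not depend on $\tilde x$ or $y$, so (12) can be iterated under a single model.

### 3.3. Bounds Along the Controls

Call $W_0,\dots,W_n\in\mathcal W$ a *Bellman sequence* if $W_t=\mathcal TW_{t+1}$ for $t<n$ and $W_n\ge L$. By (11), every $W_t\ge L$.

Starting from $x^*_{-1}=x_{-1}$, let $(x_t^*,q_t^*)$ be the controls of $W_{t+1}$ at $(x^*_{t-1},f_t)$. These are defined on every history. The kernels $q_t^*$, followed by the nominal kernel from time $n$ on, define a model $Q^*$. We write $E^*$ for expectation under $Q^*$ and put $e_t^*=e(f_t,q_t^*)$.

**Proposition 1.** *Every Bellman sequence satisfies*

$$\sum_{t<n}\beta^tE^*\Big[\delta e_t^*+\frac\nu4|x_t^*|^2\Big]\le W_0(x_{-1},f_0)+\lambda|x_{-1}|^2+\bar\kappa .\tag{13}$$

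The constants in (13) do not depend on the horizon, on $\theta$, or on the nominal law. The next result bounds the effect of changing the terminal condition, again through an expectation under $Q^*$ alone.

**Proposition 2.** *Let $W_0,\dots,W_n$ be a Bellman sequence with $n\ge1$, and let $U\in\mathcal W$. Suppose that $U(x,f)\le b(f)$ and $W_n(x,f)\le b(f)$ for a Borel function $b:F\to[0,\infty)$. Then*

$$(\mathcal T^nU-W_0)(x_{-1},f_0)\le\frac{\beta^n}\delta E^*\big[b(f_n)+\kappa+\lambda|x_{n-1}^*|^2\big].\tag{14}$$

## 4. Comparison with the Frictionless Case

Let $\mathcal T_0$ be the operator (8) with $c=0$, and set

$$V_n=\mathcal T^nL,\qquad \varphi_n=\mathcal T_0^n0 .$$

The functions $\varphi_n$ depend only on $f$. By (11) and monotonicity, both sequences increase. Denote their limits, which may be infinite, by $V$ and $\varphi$.

**Proposition 3.** *For every model $Q$ and every $t$, almost surely,*

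$$\varphi(f_t)\le\Phi_t:=E_Q\Big[\sum_{j\ge t}\beta^{j-t}e_j\,\Big|\,r_1,f_1,\dots,r_t,f_t\Big].\tag{15}$$

*For all $(x,f)$,*

$$\delta\varphi(f)-\lambda|x|^2-\bar\kappa\le V(x,f)\le\varphi(f).\tag{16}$$

**Proof.** Inequality (10) with $c=0$ gives $\varphi_{n+1}(f)\le e(f,q)+\beta E_q\varphi_n(f')$. Iterating from time $t$ and letting $n\to\infty$ gives (15). Iterating from time $0$ also gives $\varphi_n(f_0)\le\mathcal E_n(Q)$.

Apply this last bound to the model generated by the Bellman sequence $W_t=V_{n-t}$. Then (13) gives $\delta\varphi_n\le V_n+\lambda|x|^2+\bar\kappa$. Finally, $V_n\le\varphi_n$ because $L\le0$ and $\mathcal T\le\mathcal T_0$. Let $n\to\infty$. □

## 5. Infinite-Horizon Robust Problem

### 5.1. Bellman Equation and Optimality

When $\varphi$ is finite, let $\mathcal V$ be the class of $W\in\mathcal W$ that satisfy $W(x,f)\le K(1+\varphi(f))$ for some $K$. It contains $0$, $L$, and $\varphi$.

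**Theorem 1.** *Assume (A1)–(A3), and let $\theta>0$ and $\beta\in(0,1)$. The following are equivalent:*

*(a) an admissible model exists from every $f_0\in F$;*

*(b) $\varphi$ is finite everywhere;*

*(c) $V$ is finite everywhere.*

*Suppose that they hold. Then $V\in\mathcal V$. Let $(\mathbf x^*,Q^*)$ be generated by using the controls of $V$ at every date.*

*(i) $V$ is the only solution of $\mathcal TW=W$ in $\mathcal V$, and $\mathcal T^nW\to V$ pointwise for every $W\in\mathcal V$.*

*(ii) The model $Q^*$ is admissible, and*

$$\sum_{t=0}^\infty\beta^tE^*\Big[\delta e_t^*+\frac\nu4|x_t^*|^2\Big]\le V(x_{-1},f_0)+\lambda|x_{-1}|^2+\bar\kappa .\tag{17}$$

*(iii) For every policy $\mathbf x$ and every admissible model $Q$,*

$$J(\mathbf x,Q^*)\le V(x_{-1},f_0)-\frac\nu2\sum_{t=0}^\infty\beta^tE^*|x_t-x_t^*|^2,\tag{18}$$

$$J(\mathbf x^*,Q)=V(x_{-1},f_0)+\theta\sum_{t=0}^\infty\beta^{t+1}E_QH(q_t\,|\,q_t^*).\tag{19}$$

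*In particular, $(\mathbf x^*,Q^*)$ is a saddlepoint of (6) with value $V(x_{-1},f_0)$, and it is unique up to null sets.*

By (18), the robust policy is also optimal for an investor who simply believes $Q^*$. Hansen and Sargent (2007, chap. 7) develop this interpretation of robust rules for linear-quadratic problems.

### 5.2. Stability and Convergence of Value Iteration

Theorem 1 gives no rate of convergence, and Example 1 below shows that the rate need not be geometric. The next condition says that the adversary cannot make the relevant part of the factor large without paying for it, either in entropy or in profit conceded to a frictionless investor.

**Condition 1.** *There are a Borel function $w:F\to[0,\infty)$, an integer $k\ge0$, and constants $D\ge1$ and $K_0\ge0$ such that $\varphi\le w+K_0$ and*

$$\sum_{t=0}^{n-k}\beta^tE_Qw(f_t)\le D\big(w(f_0)+\mathcal E_n(Q)\big)+K_0\tag{20}$$

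*for every $f_0$, every model $Q$, and every $n\ge k$.*

The condition involves neither the transaction costs nor the controls. It plays the role that detectability plays in model predictive control (Grimm et al. 2005). The step from summability to geometric decay in our proof is a standard argument in the tradition of Datko (1972).

**Theorem 2.** *Assume (A1)–(A3) and Condition 1, so that Theorem 1 applies. Set*

$$\rho=1-\frac1{D(3+4\lambda/\nu)},$$

*and fix $\tau$ with $\max\{\rho,\beta\}<\tau<1$.*

*(i) If $W\in\mathcal W$ is bounded above by a multiple of $1+w(f)$, then there is a constant $K$ such that, for all $(x,f)$ and $n\ge k+2$,*

$$|\mathcal T^nW(x,f)-V(x,f)|\le K\rho^n\big(w(f)+\lambda|x|^2\big)+K\tau^n.\tag{21}$$

*(ii) For every $\alpha\in(\beta,\beta/\tau)$ and every initial state,*

$$\sum_{t=0}^\infty\alpha^tE^*\big[e_t^*+|x_t^*|^2+w(f_t)\big]<\infty .$$

## 6. Linear Factor Models

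### 6.1. General Shocks

Consider (1) with $F=\mathbb R^m$. Assumption (A1) now says that $Ee^{a|u|}<\infty$ for all $a$. The shocks $u$ and $v$ may be dependent. Let $\sigma(C)$ be the spectral radius of $C$.

We say that $v$ has *regular tails* if there are a nondecreasing $h:[0,\infty)\to[0,\infty)$ and constants $K,\eta>0$ such that

$$h(2s)\le K(1+h(s)),\qquad h(s)\le K(1+s^2),\qquad Ee^{\eta h(|v|)}<\infty,$$

and $v$ has a density bounded below by $e^{-K(1+h(|v|))}$. Nondegenerate Gaussian laws qualify with $h(s)=s^2$. Nondegenerate Student $t$ laws, including the Cauchy law, qualify with $h(s)=\log(1+s)$.

**Proposition 4.** *Assume (1) and (A1)–(A3).*

*(i) If $\beta\sigma(C)^2<1$, then conditions (a)–(c) of Theorem 1 hold, whatever the law of $v$.*

*(ii) If in addition $Ee^{\eta|v|^2}<\infty$ for some $\eta>0$, then Condition 1 holds with $k=0$ and*

$$w(f)=\frac{(1+\|B\|^2)\chi^2}\nu|f|^2,\qquad D=\chi^2+\frac{(1+\|B\|^2)\chi^4}{\eta\theta\nu},\qquad\text{where }\chi=\sum_{j\ge0}\beta^{j/2}\|C^j\|.$$

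*(iii) Let $C$ be arbitrary. Suppose that $X=\mathbb R^d$, $g(y,f)\le K(1+|y|^2)$, $Ee^{\eta|u|^2}<\infty$ for some $\eta>0$, and $v$ has regular tails. Then Condition 1 holds.*

With heavy-tailed or explosive factors, the nominal model can promise an infinite frictionless value. It is then inadmissible, and (19) says nothing about performance under it. The robust value is still finite in the cases above, because the adversary can suppress large signals at a finite penalty.

### 6.2. The Gaussian–Quadratic Model

We now take the model of Glasserman and Xu. In (1), $\sigma(C)<1$, and $u$ and $v$ are independent centered Gaussian vectors with covariances $\Sigma_u,\Sigma_v>0$. Also $X=\mathbb R^d$, $g(y)=\frac\gamma2y^\top\Sigma_uy$, and $c(z)=\frac12z^\top\Lambda z$, with $\gamma>0$ and $\Lambda>0$.

By a *quadratic* we mean a function

$$x^\top A_{xx}x+x^\top A_{xf}f+f^\top A_{ff}f+A_0,\tag{22}$$

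with $A_{xx}$ and $A_{ff}$ symmetric. In their notation, put $\gamma_\theta=\gamma+1/(\beta\theta)$ and

$$J_1=\gamma_\theta\Sigma_u+\Lambda-2\beta A_{xx}+\frac\beta\theta A_{xf}\Big(\Sigma_v^{-1}+\frac2\theta A_{ff}\Big)^{-1}A_{xf}^\top,\qquad \mathbf R_\alpha(Q)=\sum_{t\ge0}\alpha^{t+1}E_QH_t .$$

Their Theorem 2 assumes a quadratic fixed point of (8) such that $\Sigma_v^{-1}+\frac2\theta A_{ff}>0$, $J_1>0$, and $\mathbf R_\alpha(Q^*)<\infty$ for some $\alpha\in(\beta,1)$.

**Corollary 1.** *In this model, the following hold for every $\theta>0$ and $\beta\in(0,1)$.*

*(i) $V$ is a quadratic with $A_{xx}\le0$ and $A_{ff}\ge0$. For some $\alpha\in(\beta,1)$,*

$$\mathbf R_\alpha(Q^*)<\infty\qquad\text{and}\qquad\alpha^tE^*\big[|u_t|^2+|x^*_{t-1}|^2+|f_t|^2\big]\to0 .$$

*Thus all hypotheses of Theorem 2 of Glasserman and Xu (2013) are satisfied.*

*(ii) A model is admissible if and only if $\mathbf R_\beta(Q)<\infty$. Hence $(\mathbf x^*,Q^*)$ is the unique saddlepoint over all policies and all models with finite discounted entropy.*

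*(iii) Value iteration converges geometrically to $V$ from every quadratic with $A_{ff}\ge0$ and $J_1>\Lambda$. The matrices $A_{xx},A_{xf},A_{ff}$ of the $n$th iterate have error $O(\bar\rho^{\,n})$, where*

$$\frac1{1-\bar\rho}=\Big(\chi_1^2+\frac{4(1+\|B\|^2)\|\Sigma_v\|\chi_1^4}{s_u}\Big)\Big(3+\frac{4\|\Lambda\|}{\gamma s_u}\Big).\tag{23}$$

*Here $\chi_1=\sum_{j\ge0}\|C^j\|$, and $s_u$ is the smallest eigenvalue of $\Sigma_u$.*

The starting points in (iii) are those allowed by Proposition 4(ii) of Glasserman and Xu, and they include zero. The rate $\bar\rho$ depends on neither $\theta$ nor $\beta$, although the constant in $O(\cdot)$ may. We have not tried to optimize it.

### 6.3. Two Examples

In both examples $d=1$, $X=\mathbb R$, $g(y)=y^2/2$, and $c=0$.

**Example 1 (Condition 1 cannot be omitted).** Let $F=\{0,1,2,\dots\}$, with $f'=f+1$ and $r=\beta^{-f/2}/(1+f)$ deterministically. The only model with finite entropy is the nominal one, and it is admissible. From $f_0=0$,

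$$V-V_n=\sum_{t\ge n}\frac1{2(1+t)^2}\sim\frac1{2n}.$$

Also $\alpha^t|x_t^*|^2\to\infty$ for every $\alpha>\beta$.

**Example 2 (the upper bound in $\mathcal V$ cannot be omitted).** Take (1) with $m=1$, $B=0$, $u=0$, $v\sim N(0,1)$, and $\beta C^2>1$. Then $V=\varphi=0$. For $a\ge0$,

$$R_f[af'^2]=\frac{aC^2f^2}{1+2a/\theta}+\frac\theta2\log\Big(1+\frac{2a}\theta\Big).$$

Hence $\frac\theta2(\beta C^2-1)f^2+\frac{\beta\theta}{2(1-\beta)}\log(\beta C^2)$ is a second fixed point of $\mathcal T$ in $\mathcal W$.

## 7. Concluding Remarks

Under (A1)–(A3), finiteness of the frictionless robust value is enough to solve the infinite-horizon problem with transaction costs. It yields a unique saddlepoint, discounted square summability of the optimal positions under the worst-case model, and convergence of value iteration. In the Gaussian–quadratic model with mean-reverting factors, no further condition needs to be checked.

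The proofs use both the convexity of the costs and the quadratic bound on their growth. They do not cover fixed charges or hard limits on trade size. These frictions, and the long-run average criterion, remain to be treated.

## Appendix. Proofs

### Proof of Lemma 1

The function $Z_y$ is concave in $y$ and is bounded below by $-a(1+|r|)$ for some $a$ depending on $y$. Hence $R_f[Z_y]$ is finite and concave in $y\in\mathbb R^d$. The maximand in (8) is therefore Borel, jointly concave in $(x,y)$, and continuous and strongly concave in $y$. It has a unique maximizer on $X$, and $\mathcal TW$ is finite and concave in $x$.

The supremum may be taken over a countable dense subset of $X$, so $\mathcal TW$ is Borel. Choose the first point of that subset whose value is within $1/j$ of the supremum. This gives Borel functions that converge to $y^*$ as $j\to\infty$, by strong concavity.

Taking $y=0$ gives (11), and hence $\mathcal TW\in\mathcal W$. Identity (7) with $Z=Z_{y^*}$ gives (9). Identity (7) with $Z=Z_y$, after dropping its last term, gives (10). □

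### Proof of Lemma 2

We suppress $f$ in $g$, $c$, and $U$. For $s\in(0,1]$ put

$$x_s=x+s(\tilde x-x),\qquad y_s=y^*+s(y-y^*),\qquad \Delta_s=\frac{Z_{y_s}-Z_{y^*}}s .$$

Use $y_s\in X$ as a candidate in (8) at $x_s$. Convexity of $c$ and strong convexity of $g$ give

$$\begin{aligned}\frac{U(x_s)-U(x)}s\ge{}&g(y^*)-g(y)+c(y^*-x)-c(y-\tilde x)\\&+\frac{(1-s)\nu}2|y-y^*|^2+\beta\,\frac{R_f[Z_{y_s}]-R_f[Z_{y^*}]}s .\end{aligned}\tag{24}$$

Since $-\log a\ge1-a$,

$$\frac{R_f[Z_{y_s}]-R_f[Z_{y^*}]}s=-\frac\theta s\log E_{q^*}e^{-s\Delta_s/\theta}\ge E_{q^*}\Big[\frac\theta s\big(1-e^{-s\Delta_s/\theta}\big)\Big].$$

By concavity, as $s\downarrow0$ the quotient $\Delta_s$ increases to

$$\Delta_0=\frac{(y-y^*)^\top r}\beta+\widehat W(y\,|\,y^*,f')-W(y^*,f').$$

The function $(\theta/s)(1-e^{-s\Delta/\theta})$ is increasing in $\Delta$ and nonincreasing in $s$. The last integrand therefore increases to $\Delta_0$. At $s=1$ it is $q^*$-integrable, because $R_f[Z_y]$ is finite. By monotone convergence, its expectation tends to $E_{q^*}\Delta_0$.

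Let $s\downarrow0$ in (24), and add identity (9) with $q=q^*$, all of whose terms are finite. The result is (12). □

### Proof of Proposition 1

Let $z_t=z(f_t,q_t^*)$, and consider the policy $x_t=\delta z_t$, which lies in $X$. By (A2) and (A3),

$$g(\delta z_t,f_t)\le\delta g(z_t,f_t)-\tfrac\nu2\delta(1-\delta)|z_t|^2,\qquad c(x_t-x_{t-1},f_t)\le\kappa+\lambda\delta^2|z_t|^2+\lambda|x_{t-1}|^2 .$$

The entropy term is nonnegative and $\delta\le1$, so

$$\ell(x_{t-1},x_t,f_t,q_t^*)\ge\delta e_t^*+\big(\tfrac\nu2\delta(1-\delta)-\lambda\delta^2\big)|z_t|^2-\kappa-\lambda|x_{t-1}|^2 .$$

We also have $\frac\nu2|x_t-x_t^*|^2\ge\frac\nu4|x_t^*|^2-\frac\nu2\delta^2|z_t|^2$. The choice of $\delta$ makes $\frac\nu2\delta(1-2\delta)=2\lambda\delta^2$. Adding the two bounds therefore gives

$$\ell(x_{t-1},x_t,f_t,q_t^*)+\tfrac\nu2|x_t-x_t^*|^2\ge\delta e_t^*+\tfrac\nu4|x_t^*|^2+\lambda|x_t|^2-\lambda|x_{t-1}|^2-\kappa .\tag{25}$$

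Set

$$Y_t=\widehat W_t(x_{t-1}\,|\,x^*_{t-1},f_t)+\lambda|x_{t-1}|^2+\bar\kappa .$$

Then $Y_t\ge0$, because $\widehat W_t\ge W_t\ge L$. Combining (12) and (25), and using $\bar\kappa-\kappa=\beta\bar\kappa$, we obtain

$$Y_t\ge\delta e_t^*+\tfrac\nu4|x_t^*|^2+\beta E_{q_t^*}Y_{t+1}.$$

All terms are nonnegative, so we may iterate and discard $\beta^nE^*Y_n$. The right side of (13) is $Y_0$. □

### Proof of Proposition 2

Bound the directional derivative below by the difference quotient at $s=\delta$:

$$\widehat W_n(\tilde x\,|\,x,f)\ge\frac1\delta W_n\big(x+\delta(\tilde x-x),f\big)-\Big(\frac1\delta-1\Big)W_n(x,f).$$

Since $L\le W_n\le b$, the right side is at least

$$-\frac{\kappa+\lambda|x|^2}\delta-\lambda\delta|\tilde x-x|^2-\Big(\frac1\delta-1\Big)b(f).$$

Define $\Gamma_n(x,f)=(b(f)+\kappa+\lambda|x|^2)/\delta$. For $t<n$, define $\Gamma_t(x,f)=\beta E_{q^*}\Gamma_{t+1}(y^*,f')\in[0,\infty]$, where $(y^*,q^*)$ are the controls of $W_{t+1}$ at $(x,f)$. We claim that, for all $\tilde x$, $x$, and $f$,

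$$\mathcal T^{n-t}U(\tilde x,f)\le\widehat W_t(\tilde x\,|\,x,f)+\Gamma_t(x,f)+\tfrac\nu2|\tilde x-x|^2 .$$

For $t=n$ this follows from the preceding bound, $U\le b$, and $\lambda\delta\le\nu/2$. If it holds at $t+1$, then (10) with $q=q^*$, followed by (12), gives

$$\begin{aligned}\mathcal T^{n-t}U(\tilde x,f)&\le\sup_{y\in X}\Big\{\ell(\tilde x,y,f,q^*)+\beta E_{q^*}\widehat W_{t+1}(y\,|\,y^*,f')+\tfrac{\beta\nu}2|y-y^*|^2\Big\}+\Gamma_t(x,f)\\&\le\widehat W_t(\tilde x\,|\,x,f)+\Gamma_t(x,f).\end{aligned}$$

This proves the claim. Take $t=0$, $\tilde x=x=x_{-1}$, and $f=f_0$. Then $\Gamma_0$ is the right side of (14). □

### Proof of Theorem 1

By (15), (a) implies (b). By (16), (b) and (c) are equivalent.

Assume (c). Then $V$ is Borel and concave in $x$, and $L\le V\le\varphi$, so $V\in\mathcal V$. The functional $R_f$ is continuous along increasing sequences, and the suprema over $n$ and $y$ commute. Hence $\mathcal TV=V$. The constant sequence $W_t=V$ is thus a Bellman sequence of any length, and Proposition 1 gives (17). This proves (ii) and (a).

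*Part (i).* Let $W\in\mathcal V$. Apply Proposition 2 with $W_t=V$, $U=W$, and $b=K(1+\varphi)$. By (15) and (17),

$$\beta^nE^*\varphi(f_n)\le\sum_{j\ge n}\beta^jE^*e_j^*\to0\qquad\text{and}\qquad\beta^nE^*|x^*_{n-1}|^2\to0 .$$

Hence $\limsup_n\mathcal T^nW\le V$. In the other direction, (11) and monotonicity give

$$\mathcal T^{n+1}W\ge V_n-K\beta^{n+1}.\tag{26}$$

Thus $\mathcal T^nW\to V$. In particular, every fixed point in $\mathcal V$ equals $V$.

*Inequality (18).* We may assume that $J(\mathbf x,Q^*)>-\infty$. Then (5) shows that $\sum_t\beta^tE^*|\ell_t|$ and $\sum_t\beta^tE^*|x_t|^2$ are finite. The variables $\widehat V(x_{t-1}\,|\,x^*_{t-1},f_t)$ are bounded below by $-\kappa-\frac\lambda2|x_{t-1}|^2$, so their negative parts are integrable. Iterating (12) gives

$$V(x_{-1},f_0)\ge\sum_{t<n}\beta^tE^*\big[\ell_t+\tfrac\nu2|x_t-x_t^*|^2\big]-\beta^nE^*\big[\kappa+\tfrac\lambda2|x_{n-1}|^2\big].$$

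The last term tends to zero, which proves (18).

*Identity (19).* Let $Q$ be admissible, and evaluate $\ell_t$ along $(\mathbf x^*,Q)$. Put $G_t=\Phi_t-V(x^*_{t-1},f_t)$, which is nonnegative by (15) and (16).

The variable $V(x_t^*,f_{t+1})$ lies between $-\kappa-\frac\lambda2|x_t^*|^2$ and $\Phi_{t+1}$, so its conditional mean is almost surely finite. We may therefore subtract (9) from $\Phi_t=e_t+\beta E_{q_t}\Phi_{t+1}$ to obtain

$$G_t=(e_t-\ell_t)+\beta\theta H(q_t\,|\,q_t^*)+\beta E_{q_t}G_{t+1}.$$

Each term on the right is nonnegative. Hence

$$G_0=\sum_{t<n}\beta^tE_Q\big[e_t-\ell_t+\beta\theta H(q_t\,|\,q_t^*)\big]+\beta^nE_QG_n .\tag{27}$$

It follows that $\sum_t\beta^tE_Q(e_t-\ell_t)<\infty$, and (5) then gives $\sum_t\beta^tE_Q|x_t^*|^2<\infty$. Consequently,

$$0\le\beta^nE_QG_n\le\beta^nE_Q\big[\Phi_n+\kappa+\tfrac\lambda2|x^*_{n-1}|^2\big]\to0 .$$

Let $n\to\infty$ in (27) and use $G_0=\mathcal E_\infty(Q)-V(x_{-1},f_0)$. This gives (19).

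*Uniqueness.* By (18) and (19), $(\mathbf x^*,Q^*)$ is a saddlepoint. If $(\mathbf x,Q)$ is any saddlepoint, then

$$V(x_{-1},f_0)\le J(\mathbf x^*,Q)\le J(\mathbf x,Q)\le J(\mathbf x,Q^*)\le V(x_{-1},f_0).$$

The sums in (18) and (19) therefore vanish. Thus $Q=Q^*$, and $\mathbf x=\mathbf x^*$ almost surely. □

### Proof of Theorem 2

Let $W_0,\dots,W_n$ be a Bellman sequence with $n\ge k$ and every $W_t\le\varphi$. Along its controls, put

$$a_t=\beta^tE^*\big[w(f_t)+\lambda|x^*_{t-1}|^2\big],\qquad S_j=\sum_{t=j}^{n-k}a_t .$$

Let $M=D(1+1/\delta)=D(3+4\lambda/\nu)$, so that $\rho=1-1/M$. Using (20) and $\lambda\le\nu/(4\delta)$, and then (13) and $W_0\le w+K_0$, we obtain

$$S_0\le Da_0+K_0+\frac D\delta\sum_{t<n}\beta^tE^*\Big[\delta e_t^*+\frac\nu4|x_t^*|^2\Big]\le Ma_0+K_1,$$

where $K_1=K_0+D(K_0+\bar\kappa)/\delta$.

Conditionally on the history at time $j$, the later controls are those of the Bellman sequence $W_j,\dots,W_n$ started at $(x^*_{j-1},f_j)$. The same bound therefore gives $S_j\le Ma_j+K_1\beta^j$ for $0\le j\le n-k$. Hence

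$$S_{j+1}=S_j-a_j\le\rho S_j+\frac{K_1}M\beta^j .$$

Iterating, and using $\tau>\max\{\rho,\beta\}$, gives

$$a_j\le S_j\le M\rho^ja_0+K\tau^j,\qquad 0\le j\le n-k .\tag{28}$$

The constant $K$ does not depend on the Bellman sequence.

*Part (i).* First take $W_t=V$. The length is arbitrary, so (28) holds for all $j$. Proposition 2, with $U=W$ and $b=K(1+w)$, gives

$$\mathcal T^nW-V\le K(a_n+\beta^n)\le K\rho^na_0+K\tau^n .$$

Next take $W_t=V_{n-t}$ with $n\ge k+1$. Apply Proposition 2 to the initial segment $W_0,\dots,W_{n-k}$, with $U=V$ and $b=w+K_0$. This gives

$$V-V_n=\mathcal T^{n-k}V-W_0\le K(a_{n-k}+\beta^{n-k})\le K\rho^na_0+K\tau^n .$$

In both cases $a_0=w(f_0)+\lambda|x_{-1}|^2$. Together with (26), these bounds prove (21).

*Part (ii).* Take $W_t=V$. Applying (17) from time $j$ gives

$$\beta^jE^*\big[\delta e_j^*+\tfrac\nu4|x_j^*|^2\big]\le a_j+\beta^j(K_0+\bar\kappa).$$

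By (28), $E^*[e_j^*+|x_j^*|^2+w(f_j)]=O((\tau/\beta)^j)$. The series converges because $\alpha\tau<\beta$. □

### Proof of Proposition 4

Given $f$, the map $(u,v)\mapsto(r,f')$ is a bijection. We may therefore regard $q$ as a law for $(u,v)$. By (A2), $g(y,f)\ge\frac\nu2|y|^2$, so

$$e(f,q)\le\frac{|Bf|^2+|E_qu|^2}\nu+\beta\theta H(q\,|\,p_f).\tag{29}$$

*Part (i).* Here $\chi<\infty$. Young's convolution inequality, applied to $f_t=C^tf_0+\sum_{j=1}^tC^{t-j}v_j$, gives the pathwise bound

$$\sum_{t=0}^n\beta^t|f_t|^2\le\chi^2\Big(|f_0|^2+\sum_{t=1}^n\beta^t|v_t|^2\Big).\tag{30}$$

Let the adversary draw the shocks independently from the nominal law conditioned on a fixed ball of positive probability. The shocks are then bounded, and $H_t$ is a finite constant. By (29) and (30),

$$\mathcal E_\infty(Q)\le\frac{\|B\|^2\chi^2}\nu|f_0|^2+K .$$

Thus (a) holds. By (15), we also have $\varphi\le w+K$ for the function $w$ in part (ii).

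*Part (ii).* By (2), $\eta E_{q_t}|v|^2\le H_t+K$. Since $e_t\ge\beta\theta H_t$,

$$\sum_{t=1}^n\beta^tE_Q|v_t|^2\le\frac1\eta\sum_{t<n}\beta^{t+1}E_QH_t+K\le\frac{\mathcal E_n(Q)}{\eta\theta}+K .\tag{31}$$

Substitute this in (30) and multiply by $(1+\|B\|^2)\chi^2/\nu$. This gives (20).

*Part (iii).* Let $N=\bigcap_{j=0}^{m-1}\ker(BC^j)$, and let $\Pi$ be the orthogonal projection onto $N^\perp$. By the Cayley–Hamilton theorem, $CN\subset N$. Hence $B=B\Pi$ and $\Pi C=\Pi C\Pi$. Define

$$w_0(f)=|Bf|^2+h(|\Pi Cf|).$$

By (2), $|E_qu|^2\le K(1+H(q\,|\,p_f))$. The upper bound on $g$, together with $X=\mathbb R^d$, gives $|\bar r(q)|^2\le K(1+e(f,q))$. Combining these facts with (29) and (2), we obtain

$$e(f,q)\le K\big(1+|Bf|^2+H(q\,|\,p_f)\big),\qquad |Bf|^2+E_qh(|v|)\le K\big(1+e(f,q)\big).\tag{32}$$

To bound $\varphi$, let the adversary draw $v_{t+1}$ uniformly from the unit ball centered at $-\Pi Cf_t$, keeping the nominal conditional law of $u$ given $v$. The density bound and the doubling property of $h$ give $H_t\le K(1+h(|\Pi Cf_t|))$. Hence $e_t\le K(1+w_0(f_t))$.

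Under this model, $|\Pi f_t|\le1$ for $t\ge1$, so $w_0(f_t)\le K$ for $t\ge1$. By (15), $\varphi\le K_2(1+w_0)$ for some $K_2>0$.

Now let $Q$ be any model. By the definition of $N$ and the dynamics (1),

$$|\Pi Cf_t|\le K\sum_{j=1}^m|BC^jf_t|\le K\sum_{j=1}^m\big(|Bf_{t+j}|+|v_{t+j}|\big).$$

The monotonicity, doubling, and growth properties of $h$ then give

$$h(|\Pi Cf_t|)\le K\Big(1+\sum_{j=1}^m\big[|Bf_{t+j}|^2+h(|v_{t+j}|)\big]\Big).$$

By (32), $E_Qw_0(f_t)\le K\big(1+\sum_{j=0}^mE_Qe_{t+j}\big)$. Multiply by $\beta^t$ and sum over $t\le n-m-1$. Condition 1 follows with $w=K_2w_0$ and $k=m+1$. □

### Proof of Corollary 1

Assumptions (A1)–(A3) hold with $\kappa=0$ and $\lambda=\|\Lambda\|$. Proposition 4(ii) applies with $\eta=1/(4\|\Sigma_v\|)$, so Theorems 1 and 2 hold.

Let $W$ be a quadratic with $A_{ff}\ge0$ and $J_1>\Lambda$. The integrals in (8) are finite even if $W\notin\mathcal W$. Gaussian integration shows that the maximand is a quadratic form in $(x,y,f)$ plus a constant, with Hessian $-J_1$ in $y$. Hence $\mathcal TW$ is a quadratic with $xx$ block

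$$-\tfrac12\Lambda+\tfrac12\Lambda J_1^{-1}\Lambda<0 .$$

This is the computation in Proposition 3 of Glasserman and Xu (2013). It follows that $\mathcal TW$ is concave in $x$ and is at most $K(1+|f|^2)$. Taking $y=0$ gives $\mathcal TW\ge L+\beta A_0$, so $\mathcal TW\in\mathcal W$.

Every quadratic in $\mathcal W$ has $A_{xx}\le0$ and $A_{ff}\ge0$, and hence $J_1>\Lambda$. All later iterates are therefore quadratics as well.

*Part (i).* Starting from $L$, we see that $V$ is a finite pointwise limit of quadratics. It is therefore a quadratic, and it lies in $\mathcal W$. This gives the sign conditions and both saddlepoint conditions. The remaining claims follow from Theorem 2(ii), because $w$ is a positive multiple of $|f|^2$, $e_t\ge\beta\theta H_t$, and $E_{q_t}|u|^2\le K(1+H_t)$ by (2).

*Part (ii).* We have $\theta\mathbf R_\beta(Q)\le\mathcal E_\infty(Q)$. Conversely, (29) and (2) give $e_t\le K(1+|f_t|^2+H_t)$. By (30) and the first inequality in (31),

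$$\mathcal E_\infty(Q)\le K\big(1+|f_0|^2+\mathbf R_\beta(Q)\big).$$

*Part (iii).* Integrating out $u$ in (8) contributes the term $-y^\top\Sigma_uy/(2\beta\theta)$. Thus $\mathcal T$ is also the Bellman operator of the problem with $u=0$ and $g(y)=\frac{\gamma_\theta}2y^\top\Sigma_uy$. In that problem we may take $\nu=\gamma_\theta s_u$, so that

$$\nu\ge\gamma s_u,\qquad\theta\nu\ge s_u,\qquad\chi\le\chi_1 .$$

Proposition 4(ii) then shows that the constant $\rho$ of Theorem 2 is at most the $\bar\rho$ of (23).

Apply (21) to the starting point $\mathcal TW$. This gives geometric convergence to $V$. Now evaluate (21) at $(sx,sf)$, divide by $s^2$, and let $s\to\infty$. The constant terms disappear, and the difference of the quadratic forms is bounded by $K\bar\rho^{\,n}(|x|^2+|f|^2)$. This is the stated bound on the matrices. □
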